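# Finite-Sample Confidence Intervals for the Misclustering Rate of Curves Observed with Gaussian Error

Claude

*Autonomous unpublished manuscript*

When $N$ curves are estimated from $m$ observations each, $k$-means on the estimates need not reproduce $k$-means on the true curves. We give a two-sided confidence interval for the fraction $\eta$ of pairs on which the two clusterings disagree. We assume Gaussian errors, known bounds on the coefficients and variances, and either known variances or some spare coefficients that are pure noise. Coverage then holds for every sample size and every configuration of curves.

Suppose also that a fixed number of coefficients is drawn, independently of the variances, from a Lipschitz density with a unique nondegenerate $k$-means optimum, that the density does not vanish identically on the cluster boundaries, and that $\log^2N\ll m\le N^{1-c}$. Then we find the limit of $\sqrt m\,\eta$, show that the interval has length $O_P(\eta/\log N)$, and prove that this order cannot be improved.

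**Key words and phrases:** Clustering, deconvolution, $k$-means, misclustering, optimal confidence intervals, Rand index.

## 1 Introduction

Clustering estimated curves is not the same as clustering the curves themselves. Serban and Wasserman (2005) measured the difference by the misclustering rate $\eta$ and bounded it as part of their method CATS. Their main result (Theorems 3 and 4 of the technical report) counts the curves whose confidence ball reaches a second cluster. Under the conditions of Pollard (1982), this count gives an upper bound for $\eta$, up to a remainder $O_P(m^{-1/2})$.

That remainder is typically as large as $\eta$. Moreover, simultaneous balls are wider than the noise by a factor of order at least $\sqrt{\log N}$. We avoid both losses by pooling the curves. In the Gaussian model of Section 2 we prove the following.

1. There is a two-sided interval for $\eta$ with finite-sample coverage and no remainder. It needs no regularity of the $k$-means problem (Theorem 1).
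2. Under quadratic growth and a margin condition, its length is $o_P(m^{-1/2})$. This holds when $m$ is fixed or the number $d$ of coefficients is $o(m)$, provided $N\gg md\log N$ (Theorem 2).
3. If, in addition, $d=o(m)$ and there is a continuous density with weight on the cluster boundaries, both endpoints are $\eta(1+o_P(1))$, and $\sqrt m\,\eta$ has an explicit asymptotic value (Theorem 3).
4. If that density is Lipschitz, $m\gg\log^2N$ and $md\le N^{1-c}$, the length is $O_P(\eta/\log N)$. Every valid upper bound exceeds $\eta$ by at least $\eta/(5\log N)$, with probability essentially its confidence level (Theorem 4).

Related work on $k$-means gives rates for the risk and the centers under measurement error (Loustau, 2012), under margin conditions (Levrard, 2015), and with estimated inputs (Kim, Kim and Kennedy, 2024). Meilă and Zhang (2021) certify that a clustering is near the optimum for the observed points. Sabit and Anjum (2026) bound partition changes when the centers are held fixed. None of these gives a confidence interval for $\eta$.

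The closest work in method concerns fixed linear functionals of a mixing distribution. See Ignatiadis and Wager (2022) and especially Lin, He, Liang and Chen (2026). For binomial mixtures, the latter bracket a threshold function by estimable functions, obtain intervals of optimal order, and show that a kink is easier to estimate than a jump. Logarithmic rates for kinks go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our problem differs in that both sets of boundaries move: one depends on the noise, and the other solves a nonconvex problem in the unobserved curves.

We borrow four devices: imaginary noise (Stefanski, 1989; Stefanski, Novick and Devanarayan, 2005), band-limited majorants (see Vaaler, 1985), the mean estimator of Catoni (2012), and oscillating alternatives (Fan, 1991).

## 2 The Model

Curve $i$ is represented by a vector $\theta_i$ of $d\le m$ basis coefficients. Its estimate is

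$$X_i\sim N(\theta_i,\tau_i^2I_d),\qquad \tau_i=s\sigma_i,\qquad s=m^{-1/2},\qquad i=1,\dots,N. \tag{1}$$

Serban and Wasserman likewise take normality to be exact in their proof. Write $B_r$ for the closed ball of radius $r$ about the origin. We assume that $\theta_i\in B_R$ and $0<\underline\sigma\le\sigma_i\le\overline\sigma$, where $R\ge1$, $\underline\sigma$ and $\overline\sigma$ are known.

The $\sigma_i$ may be unequal and unknown. We assume that two pure-noise vectors $U_i,V_i\sim N(0,\tau_i^2I_d)$ are also observed, and that all $3N$ vectors are independent given the parameters. If $\sigma_i$ is known, these vectors can be simulated. Otherwise one can use contrasts among three replicates, or $2d$ high-frequency coefficients whose true values are zero.

## 3 Clusters of Curves

### 3.1 Estimation Error

Fix $2\le k\le N$. For centers $a=(a_1,\dots,a_k)$ let

$$w_a(x)=\min_j\|x-a_j\|^2,$$

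and let $z_a(x)$ be the smallest minimizing index. Put $\|a-b\|=\max_j\|a_j-b_j\|$, and let $\operatorname{dist}(a,b)$ be its minimum over relabelings.

The true centers $a^*$ are a function of the $\theta_i$ minimizing $W_N(a)=N^{-1}\sum_iw_a(\theta_i)$. The estimated centers $\hat a$ minimize $\sum_iw_a(X_i)$. Each is taken in the convex hull of the corresponding points.

Let $q_{jl}$ be the fraction of curves with $z_{a^*}(\theta_i)=j$ and $z_{\hat a}(X_i)=l$. Then $\eta$, which is one minus the index of Rand (1971), equals

$$\mathcal D(q)=\frac N{N-1}\Big(\sum_jq_{j+}^2+\sum_lq_{+l}^2-2\sum_{j,l}q_{jl}^2\Big),$$

where $+$ denotes summation over an index. For a set $E$ of entries write $q(E)$ for their sum, and let $E_{jl}=\{(j,l),(l,j)\}$. Substituting $q_{jj}=q_{+j}-\sum_{l\ne j}q_{lj}$ gives

$$\frac{N-1}N\,\mathcal D(q)=2\sum_{j<l}(q_{+j}+q_{+l})\,q(E_{jl})+O\Big(\Big[\sum_{j<l}q(E_{jl})\Big]^2\Big). \tag{2}$$

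### 3.2 $k$-means Clustering

The conditions in this subsection are not needed for coverage. To study length, we take the $(\theta_i,\sigma_i)$ to be independent draws from a law $\mathbb P$, and put $W(a)=\mathbb Ew_a(\theta)$.

Given centers $\mu\in B_R^k$, define $\Delta_c(x)=\|x-\mu_c\|^2-w_\mu(x)$. Let $S(r)$ be the set of $x\in B_R$ at which at least two of the $\Delta_c(x)$ are at most $r$. Let $T(r)$ be the set at which at least three are.

**(A)** For some $\mu\in B_R^k$,
$$W(a)-W(\mu)\ge c_0\operatorname{dist}(a,\mu)^2\ \text{ for all }a\in B_{R+1}^k,\qquad \mathbb P(\theta\in S(r))\le C_0r\ \text{ for all }r>0.$$

**(B)** The $\mu_j$ are at least $c_0$ apart, and their differences lie in a subspace $\mathcal L$ of dimension at most $C_0$. The law $\mathbb P$ has a density $p(x,\sigma)$, vanishing for $x\notin B_R$, with respect to a measure $\lambda$. Here $\lambda$ is the product of Lebesgue measure on $\mathcal L$ and a probability measure for $(x^\perp,\sigma)$, where $x^\perp$ is the component orthogonal to $\mathcal L$. Finally,
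$$|p(x+v,\sigma)-p(x,\sigma)|\le\omega(\|v\|)\quad\text{for }v\in\mathcal L,$$
where $\omega$ is concave and increasing, $\omega(0+)=0$ and $\omega(r)\ge r$.

Pollard's conditions require a continuous density and a unique minimizer of $W$ with positive definite second derivative. For a fixed compactly supported law they imply (A), by a Taylor expansion and compactness. If $\sigma$ is independent of $\theta$, they also imply (B) with $\mathcal L=\mathbb R^d$.

For $j<l$, write $x=y+rn$, where $y$ lies on the hyperplane bisecting $\mu_j$ and $\mu_l$, and $n$ is the unit vector along $\mu_l-\mu_j$. Under (B), $\lambda$ factors as $dr\,d\lambda_{jl}(y,\sigma)$. Let $F_{jl}=\{y:\Delta_j(y)=\Delta_l(y)=0\}$ be the common face of the two cells, and let $\pi_j=\mathbb P(z_\mu(\theta)=j)$. Define

$$\beta_{jl}=\sqrt{\frac2\pi}\int_{y\in F_{jl}}\sigma\,p(y,\sigma)\,d\lambda_{jl},\qquad \kappa=2\sum_{j<l}(\pi_j+\pi_l)\beta_{jl}.$$

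In asymptotic statements $N\to\infty$, and $m$, $d$ and $\mathbb P$ may depend on $N$. The quantities $k,R,\underline\sigma,\overline\sigma,c_0,C_0,\omega$ and the level $\alpha\in(0,1)$ are fixed. Constants $C$ depend only on these. "With high probability" means with probability tending to one.

## 4 The Confidence Interval

We first find a confidence set for the true centers. For each candidate we then bound the table $q$. The tuning constants are

$$N_*=\frac N{md\log N},\qquad\Lambda=\log(e+N_*),\qquad h^2=\frac{8k\overline\sigma^2}{m\Lambda},\qquad\delta=N^{-4}.$$

Let $\Gamma_r$ be the set of $k$-tuples of points of $(\delta/\sqrt d)\mathbb Z^d\cap B_r$. Rounding coordinates toward zero maps $B_r^k$ into $\Gamma_r$ and moves each center by at most $\delta$. Put

$$M=4^ke^{\Lambda/2},\qquad\ell=\log\big(8\cdot2^{k^2}|\Gamma_{NR}|\max\{N,1/\alpha\}\big),\qquad\epsilon=\sqrt{2M\ell/N}.$$

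### 4.1 Smoothing

Fix $a\in\Gamma_R$ and $b\in\Gamma_{NR}$. Choose a subspace $\mathcal V$ of dimension $d'=\min(d,2k)$ that contains all their centers. Let the columns of $O$ be an orthonormal basis of $\mathcal V$. The functions that we smooth depend on $x$ only through $O^Tx$.

Let $K$ be the probability density on $\mathbb R^{d'}$ proportional to $\prod_j(\sin(u_j/6)/u_j)^6$. It is even and entire, and has finite fourth moments. For bounded $g$ define

$$\mathcal Kg(x)=h^{-d'}\int K\Big(\frac{O^Tx-y}h\Big)g(Oy)\,dy,\qquad x\in\mathbb C^d.$$

For real $x$ we have $\mathcal Kg(x)=\mathbb Eg(x+\xi)$, where $\xi=hO\zeta$ and $\zeta\sim K$.

Let $\gamma=\mathbb P(\|\zeta\|<1)$. For bounded $e\ge0$ define

$$e^\#(x)=\gamma^{-1}\sup\{e(x+v):v\in\mathcal V,\ \|v\|<h\}.$$

Since $e^\#(x+\xi)\ge e(x)/\gamma$ whenever $\|\xi\|<h$,

$$e\le\mathcal Ke^\#. \tag{3}$$

Averages of smoothed functions of the $\theta_i$ can be estimated directly. We allow a second argument in $g(x,v)$, with $\mathcal K$ acting on the first. Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ and set

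$$Y_i=\operatorname{Re}\mathcal Kg(X_i+\mathrm iU_i,V_i),\qquad\hat P[g]=\frac{M\|g\|_\infty}{N\epsilon}\sum_{i=1}^N\psi\Big(\frac{\epsilon Y_i}{M\|g\|_\infty}\Big),$$

with $\hat P[0]=0$.

**Lemma 1** *Whether the $(\theta_i,\sigma_i)$ are fixed or independently sampled, $\mathbb EY_i=\mathbb E\,\mathcal Kg(\theta_i,V_i)$. For $z>0$,*

$$\mathbb P\Big(\Big|\hat P[g]-\frac1N\sum_i\mathbb EY_i\Big|>\frac{1+z}2\,\epsilon\|g\|_\infty\Big)\le2e^{-z\ell}.$$

**Proof.** Take $\|g\|_\infty=1$. The function $(\sin(u/6)/u)^3$ is the Fourier transform of a function supported on $[-1/2,1/2]$. Plancherel's identity therefore gives $\int|K(u+\mathrm iy)|\,du\le e^{\|y\|_1}$. Hence

$$\mathbb EY_i^2\le\mathbb E\exp(2\|O^TU_i\|_1/h)\le\big(2e^{2\overline\sigma^2/(mh^2)}\big)^{2k}=M.$$

Given the parameters, $\mathbb E\exp(\mathrm i\,u^T(X_i+\mathrm iU_i))=\exp(\mathrm i\,u^T\theta_i)$ for real $u$. Since $K$ has a compactly supported Fourier transform, Fubini's theorem gives the formula for $\mathbb EY_i$.

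Finally, $e^{\pm\psi(u)}\le1\pm u+u^2/2$. Thus $\mathbb Ee^{\pm\psi(tY_i)}\le\exp(\pm t\,\mathbb EY_i+t^2M/2)$. Multiply over $i$, take $t=\epsilon/M$, and apply Markov's inequality. ∎

### 4.2 Confidence Set for the Centers

For $a,b\in\Gamma_R$, let $g_0$ be $w_a-w_b$ truncated at $\pm(4R+2)\|a-b\|$. The truncation has no effect on $B_{R+1}$. Put

$$e_0=|g_0-\mathcal Kg_0|,\qquad g_{ab}=g_0-e_0^\#.$$

Then $\|g_{ab}\|_\infty\le C\|a-b\|$, and (3) gives

$$g_0-2\mathcal Ke_0^\#\le\mathcal Kg_{ab}\le g_0. \tag{4}$$

We retain $a$ unless some $b$ is demonstrably better:

$$\hat\Gamma=\big\{a\in\Gamma_R:\ \hat P[g_{ab}]\le4R\delta+\epsilon\|g_{ab}\|_\infty\ \text{ for all }b\in\Gamma_R\big\}.$$

### 4.3 Estimating the Misclustering Rate

Fix $a\in\Gamma_R$, $b\in\Gamma_{NR}$ and $E\subset\{1,\dots,k\}^2$. Let $Z\sim N(0,I_d)$ and define

$$\begin{aligned}
\phi_E(x,v)&=I\big((z_a(x),z_b(x+v))\in E\big),\\
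f_\tau(c,x)&=\mathbb P\big((c,z_b(x+\tau Z))\in E\big),\qquad\bar f_\tau(x)=f_\tau(z_a(x),x),\\
\mathcal Z_a(x)&=\{c:\|x-a_c\|^2\le w_a(x)+8R\delta\},\\
e_E(x)&=\sup\big\{|f_\tau(c,x)-\mathcal K\bar f_\tau(x)|:\ c\in\mathcal Z_a(x),\ s\underline\sigma\le\tau\le s\overline\sigma\big\}.
\end{aligned}$$

Let $\hat b\in\Gamma_{NR}$ be the rounding of $\hat a$, or a fixed grid element if $\hat a\notin B_{NR}^k$. Let $N_0$ be the number of curves with $z_{\hat b}(X_i)\ne z_{\hat a}(X_i)$.

Call a $k\times k$ probability table $q$ *admissible* if its column sums are the observed proportions of the labels $z_{\hat b}(X_i)$ and, for some $a\in\hat\Gamma$ and with $b=\hat b$,

$$\big|q(E)-\hat P[\phi_E]\big|\le\hat P[e_E^\#]+(2+1/\gamma)\epsilon\quad\text{for every }E. \tag{5}$$

Taking extrema over admissible tables, set

$$\eta_L=\min\mathcal D(q)-\frac{2N_0}N,\qquad\eta_U=\max\mathcal D(q)+\frac{2N_0}N.$$

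If no table is admissible, set both to zero.

**Theorem 1** *In the model of Section 2, for all $N,m,d$ and all fixed $(\theta_i,\sigma_i)$,*

$$\mathbb P(\eta_L\le\eta\le\eta_U)\ge1-\min\{\alpha,1/N\}.$$

*This remains true if $\hat a$ is any function of the data, such as a local optimum.*

**Proof.** Let $z_i=z_{a^*}(\theta_i)$ and let $a$ be the rounding of $a^*$. Neither is random. Rounding changes each squared distance from a $\theta_i$ to a center by at most $4R\delta$. So $z_i\in\mathcal Z_a(\theta_i)$, and $W_N(a)-W_N(b)\le4R\delta$ for every $b$.

Let $q^b$ be the table of the pairs $(z_i,z_b(X_i))$. For this $a$, apply Lemma 1 with $z=1$ to $g_{ab}$, $\phi_E$ and $e_E^\#$, for all relevant $b$ and $E$. Hoeffding's inequality also gives $|q^b(E)-\mathbb Eq^b(E)|\le\epsilon$, except with probability $2e^{-\ell}$. There are at most $4\cdot2^{k^2}|\Gamma_{NR}|$ statements, so all hold with the asserted probability.

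On that event, (4) shows that $a\in\hat\Gamma$. For $\phi_E$, the mean of $Y_i$ is $\mathcal K\bar f_{\tau_i}(\theta_i)$, while $\mathbb Eq^b(E)=N^{-1}\sum_if_{\tau_i}(z_i,\theta_i)$. By (3),

$$|f_{\tau_i}(z_i,\theta_i)-\mathcal K\bar f_{\tau_i}(\theta_i)|\le e_E(\theta_i)\le\mathcal Ke_E^\#(\theta_i).$$

Since $\|\phi_E\|_\infty\le1$ and $\|e_E^\#\|_\infty\le1/\gamma$, the table $q^b$ satisfies (5) for every $b$. Thus $q^{\hat b}$ is admissible. Changing one label affects at most a fraction $2/N$ of the pairs, so $|\eta-\mathcal D(q^{\hat b})|\le2N_0/N$. ∎

### 4.4 Length of the Interval

From now on the parameters are sampled from $\mathbb P$, and $\hat a$ is again the global minimizer. When $N_*\to\infty$ we have $\ell\asymp d\log N$, so that

$$\sqrt{d\log N/N}\le C\epsilon,\qquad\epsilon\le CsN_*^{-1/4},\qquad h\asymp s/\sqrt\Lambda,\qquad\delta\le Ch^2. \tag{6}$$

Write $Q_{ab}(E)=\mathbb P((z_a(\theta),z_b(X))\in E)$. We relabel centers freely to match $\mu$. This permutes rows or columns and changes the order in which ties are broken, which affects none of the estimates. Lemmas 2–5 are in the Appendix.

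**Theorem 2** *Assume (A) and $N_*\to\infty$. Suppose that $m$ is bounded or $d=o(m)$. Then, with high probability,*

$$\eta_U-\eta_L\le\frac C{\sqrt{m\Lambda}}.$$

**Proof.** Use Lemma 1 with $z=3$ and a union bound over $(a,b,E)$. With high probability, every $\hat P[g]$ used above is within $2\epsilon\|g\|_\infty$ of the corresponding unconditional mean $\mathbb EY_1$. We work on this event.

Let $a\in\hat\Gamma$, let $b$ be the rounding of $\mu$, and put $t=h+\|a-\mu\|$. By (A), (4) and Lemma 3(i),

$$c_0\|a-\mu\|^2\le W(a)-W(b)+4R\delta\le C(ht+\epsilon t+\delta)\le Cht.$$

Therefore

$$\operatorname{dist}(a,\mu)\le Ch\quad\text{for all }a\in\hat\Gamma. \tag{7}$$

Next, $Q_{ab}(E)=\mathbb E\bar f_\tau(\theta)$ and $|\bar f_\tau-\mathcal K\bar f_\tau|\le\mathcal Ke_E^\#$. So an admissible table, with its associated $a$, satisfies

$$|q(E)-Q_{a\hat b}(E)|\le2\,\mathbb E\mathcal Ke_E^\#(\theta)+C\epsilon. \tag{8}$$

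Here the expectation treats $a$ and $\hat b$ as fixed.

By Lemma 3(ii), the right side is at most $Ch$. When $m$ is bounded this uses $s\asymp1$. When $d=o(m)$ it uses $\|\hat b-\mu\|\le Cs$, from Lemma 2(ii). Also, by (11) in the Appendix,

$$|Q_{a\hat b}(E)-Q_{\mu\hat b}(E)|\le\mathbb P(\theta\in S(Ch))\le Ch.$$

All admissible tables are thus, up to row order, within $Ch$ of a single table. The function $\mathcal D$ is Lipschitz, and $N_0\le k$ by Lemma 5. ∎

The length in Theorem 2 is of smaller order than the remainder in the bound of Serban and Wasserman. It tends to zero even for fixed $m$, where simultaneous confidence balls grow without bound.

Under (B) we gain up to a further factor $\sqrt\Lambda$. The reason is that a curve on a face has probability about $1/2$ of being misclustered, whichever side it belongs to. So the function $\bar f_\tau$ for $E_{jl}$ has a kink there and only a small jump.

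**Theorem 3** *Assume (A), (B), $N_*\to\infty$ and $d=o(m)$. Then, with high probability,*

$$|\sqrt m\,\eta-\kappa|\le C\big(\omega(s)+N_*^{-1/4}\big),\qquad\sqrt m\,(\eta_U-\eta_L)\le C\Big(\omega(s)+\frac1\Lambda\Big).$$

*In particular, if $\kappa\ge c_0$, then $\eta_L/\eta$ and $\eta_U/\eta$ tend to one in probability.*

**Proof.** The sets $\{(x,x'):(z_a(x),z_b(x'))\in E\}$ are Boolean combinations of a bounded number of half-spaces in $\mathbb R^{2d}$. Their VC dimension is at most $Cd$. By the inequality of Vapnik and Chervonenkis (1971), with high probability,

$$\sup_{a,b,E}\Big|\frac1N\sum_iI\big((z_a(\theta_i),z_b(X_i))\in E\big)-Q_{ab}(E)\Big|\le C\sqrt{\frac{d\log N}N}\le C\epsilon. \tag{9}$$

By Lemma 2, $a^*$, $\hat a$ and $\hat b$ are within $C(s\omega(s)+\epsilon)$ of $\mu$. By (9), (11) and (A), the observed cluster proportions under $\hat a$ and $\hat b$ are $\pi_l+O(s)$. Lemma 4 and (9) show that the true table has

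$$q(E_{jl})=s\beta_{jl}+O(s\omega(s)+\epsilon).$$

Now (2) and (6) give the first assertion.

For an admissible table, use (7) and take $t=C(h+s\omega(s))$. By (8), Lemma 3(iii) and Lemma 4,

$$q(E_{jl})=s\beta_{jl}+O\big(t^2/s+s\omega(s)+\epsilon\big)=s\beta_{jl}+O\big(s/\Lambda+s\omega(s)\big).$$

Its column sums are $\pi_l+O(s)$. By (2), $\mathcal D(q)=s\kappa+O(s/\Lambda+s\omega(s))$, uniformly over admissible tables. Lemma 5 gives the second assertion, and Theorem 1 then gives the last. ∎

### 4.5 A Lower Bound

The next result holds at each population satisfying its hypotheses, not only at a least favorable one. For a Lipschitz density, the condition on $\omega$ says that $m/\log^2N\to\infty$.

**Theorem 4** *Assume (A), (B), $d=o(m)$, $\kappa\ge c_0$, $md\le N^{1-c_0}$ and $\omega(s)\log N\to0$. Then, with high probability,*

$$\eta_U-\eta_L\le\frac{C\eta}{\log N}.$$

*Conversely, let $\eta_U'$ be any statistic with $\mathbb P(\eta\le\eta_U')\ge1-\alpha$ for all fixed parameters allowed in Section 2. Then*

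$$\liminf_{N\to\infty}\ \mathbb P\Big(\eta_U'\ge\eta+\frac\eta{5\log N}\Big)\ge1-\alpha.$$

*Hence any interval with coverage $1-\alpha$ for all such parameters has length at least $\eta/(5\log N)$, with probability at least $1-2\alpha-o(1)$.*

**Proof.** Here $\Lambda\asymp\log N$, so the first assertion follows from Theorem 3. For the converse put $r_0=s\log N$ and $\vartheta=2\sqrt{\log N}$. The hypotheses give

$$\omega(r_0)\to0,\qquad s^2+s\omega(s)+\epsilon=o(s/\log N).$$

*Step 1. An alternative law.* Attach to each $y\in F_{jl}$ the segment $\{y+rn:|r|\le r_0\}$. Let $F_{jl}'$ consist of those $y$ whose segment meets no segment attached to another face. Define

$$\chi_{jl}(y,\sigma)=\big(p(y,\sigma)-\omega(r_0)\big)_+\,I(y\in F_{jl}').$$

If $y\in F_{jl}\setminus F_{jl}'$ and $p(y,\sigma)>\omega(r_0)$, the whole segment lies in $T(Cr_0)$. By Fubini's theorem and (12) in the Appendix, the integral of $(p-\omega(r_0))_+$ over these $y$ is $O(r_0)$. Therefore

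$$\sqrt{2/\pi}\int\sigma\chi_{jl}\,d\lambda_{jl}=\beta_{jl}+o(1).$$

With $\tau=s\sigma$, and each term written in the coordinates of its own face, set

$$u=\sum_{j<l}u_{jl},\qquad u_{jl}=\chi_{jl}(y,\sigma)\,I(|r|\le r_0)\,e^{-r^2/(2\tau^2)}\cos(\vartheta r/\tau).$$

The terms have disjoint supports. Hence $|u|\le p$ and $\int|u|\,d\lambda\le Cs$. Let $\mathbb P'$ have density $p'$ proportional to $p+u$.

*Step 2. The data cannot detect the change.* The convolution of $e^{-r^2/2}\cos\vartheta r$ with the standard normal density is

$$2^{-1/2}e^{-\vartheta^2/4}e^{-r^2/4}\cos(\vartheta r/2),$$

and $e^{-\vartheta^2/4}=1/N$. The truncation at $r_0$ costs $o(s/N)$ in $L_1$. So adding the noise in direction $n$ reduces the total variation norm of $u_{jl}\,d\lambda$ to $O(s/N)$. Adding the remaining noise and generating $U_i,V_i$ cannot increase it.

In particular, $\int u\,d\lambda=O(s/N)$ and $p'\le3p$ for large $N$. The laws of the full data under $\mathbb P$ and $\mathbb P'$ differ by $O(s)=o(1)$ in total variation.

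*Step 3. The change increases $\eta$.* By Step 2, the following facts about the data also hold with high probability under $\mathbb P'$: the observed proportions are $\pi_l+O(s)$, and $\|\hat a-\mu\|\le t$ with $t=o(s/\log N)$.

Passing to $\mathbb P'$ changes $W(a)-W(\mu)$ by at most $Cs\|a-\mu\|$. The proof of Lemma 2(i) therefore gives $\|a^*-\mu\|\le Cs$ with high probability.

Fix $a,b$ with $\|a-\mu\|\le Cs$ and $\|b-\mu\|\le t$, and use the notation of Lemma 4. Given $(\theta,\sigma)$, and whichever sign $D_a(\theta)$ has, the event $\mathcal E_{ab}$ has probability at least

$$I(y\in F_{jl})\,\Phi\Big(-\frac{|D_b(\theta)|}{\tau\|\nabla D_b\|}\Big).$$

Here $\Phi$ is the standard normal distribution function. We have $D_b(\theta)=r+O(t)$ and $\|\nabla D_b\|=1+O(t^2)$, and $p'$ is bounded. So under $\mathbb P'$,

$$Q_{ab}'(E_{jl})\ge\int I(y\in F_{jl})\,\Phi(-|r|/\tau)\,(p+u)\,d\lambda-C(t+s^2). \tag{10}$$

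The contribution of $p$ is $\mathbb P(\mathcal E_{\mu\mu})=s\beta_{jl}+O(s\omega(s))$, by Lemma 4.

Two integrations by parts on $(0,\infty)$ and the Riemann–Lebesgue lemma give

$$\int_{-\infty}^\infty\Phi(-|r|)\,e^{-r^2/2}\cos(\vartheta r)\,dr=\frac{\sqrt{2/\pi}+o(1)}{\vartheta^2}.$$

So $u_{jl}$ contributes $s(\beta_{jl}+o(1))/(4\log N)$.

Consider the term of another face, with normal coordinate $r'$, and put $z=\max(|r|,|r'|)$. Its integrand in (10) is at most $p\,e^{-z^2/(Cs^2)}$ in absolute value, and vanishes unless the point lies in $T(Cz)$. By (12) it contributes $O(s^2)$.

Inequality (9) holds under any law. Also, Lemma 4 and $p'\le3p$ give $Q'_{ab}(E_{jl})=O(s)$. Applying (2), we find that with high probability under $\mathbb P'$,

$$\eta\ge s\kappa\Big(1+\frac{1-o(1)}{4\log N}\Big).$$

*Step 4. Conclusion.* By validity, $\eta_U'$ is at least this number with $\mathbb P'$-probability at least $1-\alpha-o(1)$. By Step 2 the same is true under $\mathbb P$, where Theorem 3 gives $\eta=s\kappa(1+o(1/\log N))$ with high probability. This proves the converse. The last assertion follows because the lower endpoint is at most $\eta$ with probability at least $1-\alpha$. ∎

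## 5 Examples

**Overlapping clusters.** Take $d=1$, $k=2$, a constant $\sigma$, and the density $(1-|x|)_+$. The optimum $\mu=(-1/3,1/3)$ is unique and nondegenerate, and $\kappa=2\sigma\sqrt{2/\pi}$. For $\log^2N\ll m\le N^{1-c}$, each of $\eta$, $\eta_L$ and $\eta_U$ equals

$$2\sigma\sqrt{\frac2{\pi m}}\,\Big(1+O_P\Big(\frac1{\log N}\Big)\Big).$$

**Two competing optima.** Take $d=k=2$, a constant $\sigma$, and $N/4$ curves at each of the points $(\pm1,\pm1)$. Let $m/\log N\to\infty$. The horizontal and vertical splits are both optimal, and $a^*$ selects one of them. By symmetry, $\hat a$ selects the other with probability tending to $1/2$, and then $\eta\to1/2$.

Balls of radius $O(\sqrt{\log N/m})$ all lie inside their estimated cells with high probability. The interval based on counting balls is then $\{0\}$, so its coverage tends to $1/2$. This configuration violates Pollard's conditions, but Theorem 1 still applies to it.

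## 6 Discussion

For coverage, the bounds of Section 2 need not be known if independent estimates $\hat\sigma_i^2\sim\sigma_i^2\chi_\nu^2/\nu$ are available. Take $\overline\sigma$ to be the largest of the individual upper $1-\alpha$ confidence limits, and $\underline\sigma$ the smallest lower limit. Take $R$ to be the least integer that is at least 1 and exceeds $\max_i\|X_i\|+s\overline\sigma\,\Phi^{-1}(1-\alpha)$. Each choice adds at most $\alpha$ to the error probability, because only one extreme curve matters. Conditionally on the $\hat\sigma_i$, the intervals at levels $\alpha/(R(R+1))$ cover simultaneously over all valid integers $R$, with probability at least $1-\alpha$. The overall coverage is at least $1-4\alpha$.

The results have several limits. The constants are large, and the search over the grid is not a practical algorithm. When clusters are well separated, counting balls can give a smaller upper bound than ours. We treat exactly Gaussian errors and Euclidean clustering of coefficient vectors, which is the setting of the proof of Serban and Wasserman. We do not treat the normalized vectors used for correlation clustering. Theorem 4 determines the order of the optimal length, but its exact constant remains open.

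## Appendix

Throughout, (A) holds and $N_*\to\infty$. Write $\partial_v^2g(x)=g(x+v)+g(x-v)-2g(x)$.

### Geometry of the cells

Let $a\in B_{R+1}^k$. The function $\|x-a_c\|^2-w_a(x)$ is Lipschitz in $x$, and for $x\in B_R$ it is Lipschitz in $a$. Hence, for $x\in B_R$,

$$c=z_a(x+v)\quad\Longrightarrow\quad\Delta_c(x)\le C(\|a-\mu\|+\|v\|). \tag{11}$$

The same holds for $c\in\mathcal Z_a(x+v)$ if $\delta$ is added inside the parentheses. So when two distinct labels arise in this way, $x$ lies in $S$ of the corresponding radius. When three arise, $x$ lies in $T$.

Under (B), $p\le\omega(3R)$ and

$$\lambda(S(r))\le Cr,\qquad\lambda(T(r))\le Cr^2. \tag{12}$$

Indeed, $S(r)$ is covered by a bounded number of slabs of width $Cr$ with normals in $\mathcal L$. A point of $T(r)$ lies in two such slabs, with normals $\mu_l-\mu_j$ and $\mu_c-\mu_j$. For small $r$, the angle between these normals is bounded away from $0$ and $\pi$. Otherwise, placing the point and the three centers in $\mathbb R^3$ and passing to a limit would give three distinct collinear points equidistant from a fourth. This proves (12) for small $r$, and for other $r$ it follows from $\lambda(B_R)\le C$.

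### Location of the centers

**Lemma 2** *With high probability:*

*(i) $\operatorname{dist}(a^*,\mu)\le C\epsilon$;*

*(ii) if $d=o(m)$, then $\operatorname{dist}(\hat a,\mu)\le Cs$;*

*(iii) if (B) also holds, then $\operatorname{dist}(\hat a,\mu)\le C(s\omega(s)+\epsilon)$.*

**Proof.** For $a\in B_{R+1}^k$ put $g=w_a-w_\mu$ and $t=\|a-\mu\|$. Then

$$|g(x)|\le Ct+2\max_j|\langle a_j-\mu_j,x\rangle|.$$

So $g(\theta)$ and $g(X)$ are sub-Gaussian with parameter $Ct$. Take a union bound over a $1/N$-net of $B_{R+1}^k$, whose log-cardinality is at most $Cd\log N$. Extend from the net using $\mathbb E\|X\|\le C$ and the fact that $N^{-1}\sum_i\|X_i\|\le C$ with high probability. It follows that both sample means are within $C(t\epsilon+\epsilon^2)$ of their expectations, uniformly in $a$. With (A), this proves (i).

If $d=o(m)$, the root mean square of $\|X_i-\theta_i\|$ tends to zero in probability. Since $\sqrt{w_a}$ is 1-Lipschitz, $W_N(\hat a)\le W_N(\mu)+o_P(1)$. Projecting the centers onto $B_{R+1}$ does not increase $W_N$. By (A) and the uniform bound, the projected centers are within $o_P(1)$ of $\mu$. They are therefore interior points and equal $\hat a$. At $a=\hat a$ we thus have

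$$c_0t^2\le|\mathbb Eg(X)-\mathbb Eg(\theta)|+C(t\epsilon+\epsilon^2), \tag{13}$$

where the expectations treat $a$ as fixed.

Let $\Pi$ project onto the span of the centers of $a$ and $\mu$. The bias in (13) is $\frac12\mathbb E\,\partial_v^2g(\theta)$ with $v=\tau\Pi Z$. This second difference is at most $C\|v\|$. By (11) it vanishes unless $\theta\in S(C(t+\|v\|))$. So the bias is at most $Cs(s+t)$, which proves (ii).

For (iii) we may assume $t\le Cs$. Split $Z=Z'+Z''$, with $Z'\in\mathcal L$ and $Z''\perp\mathcal L$. First add $v=\tau Z'$. Translation invariance of $\lambda$ along $\mathcal L$ gives

$$\int\partial_v^2g\;p\,d\lambda=-\int\big(g(x+v)-g(x)\big)\big(p(x+v,\sigma)-p(x,\sigma)\big)\,d\lambda.$$

The integrand on the right vanishes unless $x$ or $x+v$ is in $B_R$. For $x\in B_R$, the difference $|g(x\pm v)-g(x)|$ is always at most $Ct(1+\|v\|)$. It is at most $2t\|v\|$ outside $S(C(s+\|v\|))$. By (12) and the concavity of $\omega$, this part of the bias is at most $Cts\,\omega(s)$.

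Now add $v=\tau Z''$. Since $\langle\mu_j,v\rangle$ does not depend on $j$, we have $|g(x\pm v)-g(x)|\le2t\|\Pi v\|$ for all $x$. The second difference at $\theta+\tau Z'$ vanishes unless $\theta\in S(Cs(1+\|Z'\|+\|\Pi Z''\|))$. This part of the bias is at most $Cts^2$. Substituting both bounds in (13) proves (iii). ∎

### Size of the envelopes

**Lemma 3** *Let $a\in\Gamma_R$ and $t\ge h+\|a-\mu\|$.*

*(i) If $b\in\Gamma_R$ and $\|b-\mu\|\le Ct$, then $\mathbb E\mathcal Ke_0^\#(\theta)\le Cht$.*

*(ii) If $t=O(s)$, then for all $b$ and $E$,*
$$\mathbb E\mathcal Ke_E^\#(\theta)\le Ct+Ct^2s^{-2}\min\{1,\ s+\|b-\mu\|\}.$$

*(iii) If (B) holds, $s\to0$, $\|b-\mu\|\le t=O(s)$ and $E=E_{jl}$, then $\mathbb E\mathcal Ke_E^\#(\theta)\le C(t^2/s+s^2)$.*

**Proof.** Let $\xi'$ be an independent copy of $\xi$. For any of the envelopes $e$,

$$\mathbb E\mathcal Ke^\#(\theta)\le\gamma^{-1}\,\mathbb E\sup\{e(\theta+v):\ v\in\mathcal V,\ \|v\|\le h+\|\xi'\|\}.$$

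Fix such a point $x=\theta+v$. The bounds below do not depend on $v$, $c$ or $\tau$. Put $\rho_0=h+\|\xi\|+\|\xi'\|$ and $\rho=\rho_0+t$. For $j\le3$ we have $\mathbb E\rho_0^j\le Ch^j$ and $\mathbb E\rho^j\le Ct^j$.

(i) By symmetry of $\xi$, $e_0(x)\le\frac12\mathbb E_\xi|\partial_\xi^2g_0(x)|$. The second difference is at most $C\rho_0$. If $\rho_0\le1$ and $\theta\notin S(C\rho)$, then $g_0$ is affine on the ball of radius $\rho_0$ about $\theta$, and the second difference vanishes. Given $\rho_0$, the remaining event has probability at most $C\rho$. The expectation is therefore at most $C\,\mathbb E\rho_0\rho\le Cht$.

(ii) For $c\in\mathcal Z_a(x)$ put $c'=z_a(x+\xi)$. Then $\mathcal K\bar f_\tau(x)-f_\tau(c,x)=I_1+I_2$, where

$$I_1=\tfrac12\mathbb E_\xi\,\partial_\xi^2f_\tau(c,\cdot)(x),\qquad I_2=\mathbb E_\xi\big[f_\tau(c',x+\xi)-f_\tau(c,x+\xi)\big].$$

Let $G=\|O^TZ\|$. Differentiate the normal density twice and subtract the value of the indicator at $Z=0$. This bounds the Hessian of $f_\tau(c,\cdot)$ at a point $x'$ by

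$$\tau^{-2}\,\mathbb E\big[(1+G^2)\,I\big(z_b(x'+\tau Z)\ne z_b(x')\big)\big].$$

Suppose that $\|b-\mu\|\le1$ and $\|x'-\theta\|\le\rho_0$. By (11), a change of label forces $\theta\in S(C(\rho_0+sG+\|b-\mu\|))$. If $\|b-\mu\|>1$, bound the indicator by one. Taylor's theorem and (A) then show that $I_1$ contributes at most $Ct^2s^{-2}\min\{1,s+\|b-\mu\|\}$.

The integrand of $I_2$ is at most one in absolute value. It vanishes unless $c'\ne c$, which forces $\theta\in S(C\rho)$. So $I_2$ contributes at most $Ct$.

(iii) Now $I_1$ contributes at most $Ct^2/s$, and we refine the bound on $I_2$. Suppose $c'\ne c$, and put $c''=z_b(x+\xi+\tau Z)$.

If $\{c,c'\}\ne\{j,l\}$, then either of $(c,c'')\in E_{jl}$ and $(c',c'')\in E_{jl}$ requires $c''\notin\{c,c'\}$.

If $\{c,c'\}=\{j,l\}$, then $\Delta_j(\theta)$ and $\Delta_l(\theta)$ are at most $C\rho$. So $x+\xi$ is within $C\rho$ of the bisector of $b_j$ and $b_l$. The two half-spaces it bounds have Gaussian probabilities differing by at most $C\rho/s$. On $\{c''\in\{j,l\}\}$, the half-space determines $c''$.

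In both cases, the integrand of $I_2$ is at most

$$\frac{C\rho}s\,I\big(\theta\in S(C\rho)\big)+2\,\mathbb P_Z\big(\theta\in T(C(\rho+sG))\big)$$

in absolute value. By (12), its expectation is at most $C(t^2/s+s^2)$. ∎

### Probability of crossing a face

Assume (B), fix $j<l$, and write $\theta=y+rn$. For $a$ near $\mu$ define

$$D_a(x)=\frac{\|x-a_j\|^2-\|x-a_l\|^2}{2\langle a_l-a_j,n\rangle},\qquad\mathcal E_{ab}=\{y\in F_{jl},\ D_a(\theta)D_b(X)<0\}.$$

The function $D_a$ is affine, and $D_a(y+rn)=D_a(y)+r$. Only $\|y\|\le2R$ matters. There, if $\|a-\mu\|\le t$, we have $|D_a(y)|\le Ct$ and $\|\nabla D_a\|=1+O(t^2)$.

**Lemma 4** *Assume (B) and $s\to0$, and let $\|a-\mu\|,\|b-\mu\|\le t=O(s)$. Then*

$$Q_{ab}(E_{jl})=\mathbb P(\mathcal E_{ab})+O(s^2),\qquad\mathbb P(\mathcal E_{ab})=s\beta_{jl}+O\big(t^2/s+s\omega(s)\big).$$

*The first equality also holds for any law with density at most $3p$.*

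**Proof.** Let $G$ be the length of the projection of $Z$ onto the span of the centers of $b$, and put $\rho=s(1+G)$. Let $\mathcal E$ be the event $\{z_a(\theta),z_b(X)\}=\{j,l\}$. Up to a null set, each of $\mathcal E$ and $\mathcal E_{ab}$ implies $D_a(\theta)D_b(X)<0$. Each therefore implies $|r|\le C\rho$ and $\Delta_j(\theta),\Delta_l(\theta)\le C\rho$.

If $\mathcal E$ holds and $\mathcal E_{ab}$ fails, a third center of $\mu$ is nearest to $y$. If $\mathcal E_{ab}$ holds and $\mathcal E$ fails, one of $z_a(\theta)$ and $z_b(X)$ is a third index. In both cases $\theta\in T(C\rho)$. By (12) this has probability $O(s^2)$, also under a density at most $3p$.

Given $y\in F_{jl}$, $\sigma$ and $Z$, the event $\mathcal E_{ab}$ says that $r$ lies between

$$-D_a(y)\qquad\text{and}\qquad-D_b(y)-\tau\langle\nabla D_b,Z\rangle.$$

Both endpoints are $O(\rho)$. Replacing $p(y+rn,\sigma)$ by $p(y,\sigma)$ thus costs at most $C\,\mathbb E[\rho\,\omega(C\rho)]\le Cs\omega(s)$.

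For a standard normal $Z_1$, the function $z\mapsto\mathbb E|z+\tau Z_1|$ is even and has second derivative at most $C/\tau$. So the expected length of the interval is $\tau\sqrt{2/\pi}+O(t^2/s)$. Integrating against $p\,d\lambda_{jl}$ gives the second equality. ∎

### Rounding the estimated centers

**Lemma 5** *With high probability, $\|\hat b-\hat a\|\le\delta$ and $N_0\le k$.*

**Proof.** Since $\mathbb E\|X_i-\theta_i\|^2\le\overline\sigma^2$, all the $X_i$ lie in $B_{NR}$ with high probability. This gives the first claim.

Suppose that rounding changes the label of $X_i$ from $j$ to $l$. Then $\|X_i-\hat a_l\|-\|X_i-\hat a_j\|\le2\delta$. We use the one-point transfer of Hartigan and Wong (1979). Let cluster $l$ have $n_l\le N-1$ points. Moving $X_i$ into it cannot lower the optimal sum of squares, so

$$\|X_i-\hat a_j\|^2\le\frac{n_l}{n_l+1}\|X_i-\hat a_l\|^2\le\Big(1-\frac1N\Big)\|X_i-\hat a_l\|^2.$$

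Together these inequalities give $\|X_i-\hat a_l\|\le4N\delta=4N^{-3}$.

By (1), the probability that some two of the $X_i$ are within $8N^{-3}$ of each other is at most $CN^2N^{-3}\sqrt m$. This tends to zero because $m\le N$. Hence at most one curve moves to each cluster. ∎

## References

[1] Cai, T. T., Low, M. G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Annals of Statistics*, 39, 1012–1041.

[2] Catoni, O. (2012). "Challenging the empirical mean and empirical variance: a deviation study", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

[3] Fan, J. (1991). "On the optimal rates of convergence for nonparametric deconvolution problems", *Annals of Statistics*, 19, 1257–1272.

[4] Hartigan, J. A., Wong, M. A. (1979). "A k-means clustering algorithm", *Applied Statistics*, 28, 100–108.

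[5] Ignatiadis, N., Wager, S. (2022). "Confidence intervals for nonparametric empirical Bayes analysis", *Journal of the American Statistical Association*, 117, 1149–1166.

[6] Kim, K., Kim, J., Kennedy, E. H. (2024). "Causal k-means clustering", arXiv:2405.03083.

[7] Lepski, O., Nemirovski, A., Spokoiny, V. (1999). "On estimation of the $L_r$ norm of a regression function", *Probability Theory and Related Fields*, 113, 221–253.

[8] Levrard, C. (2015). "Nonasymptotic bounds for vector quantization in Hilbert spaces", *Annals of Statistics*, 43, 592–619.

[9] Lin, W., He, R., Liang, P., Chen, J. (2026). "Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates", arXiv:2612.48663.

[10] Loustau, S. (2012). "Fast rates for noisy clustering", arXiv:1205.1417.

[11] Meilă, M., Zhang, H. (2021). "Distribution free optimality intervals for clustering", arXiv:2107.14442.

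[12] Pollard, D. (1982). "A central limit theorem for k-means clustering", *Annals of Probability*, 10, 919–926.

[13] Rand, W. M. (1971). "Objective criteria for the evaluation of clustering methods", *Journal of the American Statistical Association*, 66, 846–850.

[14] Sabit, M. N. H., Anjum, F. (2026). "Stability of partitions induced by nearest-center assignment under perturbations", arXiv:2604.15578.

[15] Serban, N., Wasserman, L. (2005). "CATS: Clustering after transformation and smoothing", *Journal of the American Statistical Association*, 100, 990–999. Theorem numbers refer to Technical Report 794, Department of Statistics, Carnegie Mellon University.

[16] Stefanski, L. A. (1989). "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models", *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

[17] Stefanski, L. A., Novick, S. J., Devanarayan, V. (2005). "Estimating a nonlinear function of a normal mean", *Biometrika*, 92, 732–736.

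[18] Vaaler, J. D. (1985). "Some extremal functions in Fourier analysis", *Bulletin of the American Mathematical Society*, 12, 183–216.

[19] Vapnik, V. N., Chervonenkis, A. Ya. (1971). "On the uniform convergence of relative frequencies of events to their probabilities", *Theory of Probability and Its Applications*, 16, 264–280.
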